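# Logarithmic minimax rates for model aggregation with subsampling and embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can be scaled up by splitting the data into groups, fitting a submodel to a low-dimensional embedding of each group, and aggregating the submodels, as in the MamBO algorithm. We determine how accurate any model built in this way can be. The objective has one active direction in $\mathbb R^d$, has $s$ bounded derivatives, and attains its minimum in the unit ball. The $n$ design points are standard Gaussian, and each is seen through $k$ linear measurements. For large $d$, $k\le d/2$ and $d^2\le n\le\exp(d^{1/3})$, the minimax prediction error and the minimax simple regret of the proposed point are both of order
$$\left(\frac{\log(d/k)}{\log n}\right)^{s/2}.$$
Without embedding, the rate is polynomial. The lower bound holds for noise-free responses, for every aggregation rule, and for embeddings adapted to all responses and earlier measurements. The upper bound uses Gaussian embeddings and an exhaustive search. In the same range of $n$ we prove three further logarithmic lower bounds. They cover the MamBO predictor with random embeddings under any design ($k\le d/4$), sequential search in a bounded embedded region with the discarded coordinates randomized ($k/d$ small), and uniform designs on the cube with Gaussian embeddings ($k\le\sqrt d$).

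## 1 Introduction

Many optimization problems in simulation and machine learning have a large number of inputs, of which only a few combinations matter. Formally, the task is
$$\min_x f(x),$$
where $f$ is a function of $d$ variables that is available only through evaluations $y=f(x)+\xi$. Bayesian optimization (BO) fits a surrogate to these evaluations and uses it to propose the next point.

Wang et al. (2022) introduced MamBO for problems in which both $d$ and the number $n$ of evaluations are large. It divides the data into $m$ disjoint groups and fits a Gaussian process to an embedding $\Pi_ix$ of group $i$. The resulting posterior means $\mu_i$ are combined into the predictor
$$\mu(x)=\sum_{i=1}^m w_i\,\mu_i(\Pi_ix). \tag{1}$$
In this study, we ask how much can be learned about $f$ from data that have been divided and embedded in this manner.

### 1.1 Motivation

Theorem 1 of Wang et al. (2022) states an asymptotic bound on $|\mu(x)-f(x)|$ in terms of the distortion of the embeddings. It gives no rate in $n$, and the authors name data-adaptive embeddings as a direction for improvement. One might hope that better weights, better submodels or better embeddings would give an error governed by the number of active directions.

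All these modifications share one constraint. Because the groups are disjoint, each design point enters the model through a single embedding. We show that this constraint alone can force a logarithmic rate, even with one active direction.

### 1.2 Related Work

Random embeddings entered BO through Wang et al. (2016) and Nayebi et al. (2019). In those methods the evaluated point is a known function of its embedded coordinates. The predictor (1), which goes back to Xuereb et al. (2020), instead projects an existing design and discards the remaining coordinates.

One related line of work concerns ensembles of random projections (Cannings and Samworth, 2017; Zhou and Cannings, 2024). Reeve and Kabán (2021) proved near-minimax guarantees under margin or spectral-decay conditions. In these ensembles a data point is reused under many projections. Lower bounds on the size of random-feature models follow from dimension counting (Kamath et al., 2020; Hsu et al., 2021), and our Theorem 3 adapts that argument.

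A second line limits the number of measurements per observation. The closest work we know is that of Azizyan et al. (2018), who project each observation independently. They show that the effective sample size for covariance estimation falls to $nk^2/d^2$, and they attain it by debiasing. For linear regression from $k$ attributes, the loss is a factor of order $d/k$ (Hazan and Koren, 2012). These losses are polynomial. Logarithmic rates are classical when inputs are blurred by a fixed Gaussian error (Fan and Truong, 1993; Delaigle et al., 2006). In our problem the blur is controlled by the procedure, which could remove it by finding the active direction.

A third line concerns hidden directions. Moment matching as a way to hide a direction was developed by Diakonikolas et al. (2017), and periodic link functions were shown to be computationally hard by Song et al. (2021). Damian et al. (2024) introduced the generative exponent of a link, together with the Hermite expansion of the likelihood ratio that we use. Their Theorem 5.1 gives smooth links of every exponent. We need a quantitative version, with the largest possible order of amplitude under derivative bounds. Their hardness results are computational, whereas ours hold for unlimited computation. Information-theoretic bounds for ridge functions with fully chosen inputs appear in Rajaraman et al. (2024).

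We are not aware of an earlier minimax rate for an unknown nonlinear objective with $k$ measurements per design point.

### 1.3 Illustration and Contributions

**Example 1.** Let $f(x)=\sin(4v^Tx)$, where $v$ is a unit vector and $x$ is standard Gaussian in $\mathbb R^{100}$. The best predictor based on an orthogonal projection $Px$ is
$$\mathbb E[f(x)\mid Px]=e^{-8(1-|Pv|^2)}\sin(4v^TPx).$$
For a random projection of rank $k$, the mean of $|Pv|^2$ is $k/100$. At that value the amplitude is about $0.0005$ for $k=6$ and $0.018$ for $k=50$.

The example is not yet a lower bound. A procedure could amplify the weak signal, transform the responses, or steer later embeddings toward $v$. We construct an objective that defeats all of these by slightly bending the phase of the sine wave.

Our contributions are as follows.

1. For Gaussian designs, we prove upper and lower bounds for all $k<d$ in terms of one quantity, $\Lambda(q)=\prod_{l<q}(d+2l)/(k+2l)$. Up to factors polynomial in $d$ and $q$, $\Lambda(q)$ observations are necessary and sufficient for an error of order $q^{-s/2}$. This gives the rate in the abstract.
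2. With Gaussian designs, fixed $d$ and a bounded number of embeddings, no procedure converges faster than $(\log n)^{-s/2}$, even if only one dimension is discarded.
3. Under the restrictions listed in the abstract, we prove logarithmic lower bounds for the predictor (1) under any design, for sequential search, and for the cube.

Section 2 sets up the problem. Section 3 presents an aggregated model that attains the rate, and Section 4 states the lower bounds. Section 5 concludes. The proofs are in the appendix.

## 2 Background

### 2.1 Objectives and Embedded Procedures

Fix integers $s\ge1$, $d\ge2$ and $1\le k\le d$. Positive constants $c,C$ depend only on $s$ unless stated otherwise.

**Assumption 1.** The objective belongs to the class $\mathcal F_s$ of functions $f(x)=g(v^Tx)$ such that $|v|=1$, $g\in C^s(\mathbb R)$, $\sup|g^{(l)}|\le1$ for $0\le l\le s$, and $g$ attains its global minimum in $[-1,1]$.

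**Assumption 2.** The pairs $(x_i,y_i)$, $i\le n$, are independent, with $x_i\sim N(0,I_d)$ and $y_i=f(x_i)+\xi_i$. Given $x_i$, the noise $\xi_i$ has mean zero and variance at most one.

The noise may be heteroscedastic. Our lower bounds use $\xi_i=0$, so replication cannot circumvent them.

**Definition 1.** A *$k$-embedded procedure* sees all the responses and then requests linear measurements $a^Tx_i$, at most $k$ for each $i$. Each request may depend on everything seen so far and on internal randomness. The procedure returns a predictor $\hat f$ and a point $\hat x$. It *uses at most $m$ embeddings* if the spans of the vectors $a$ applied to the individual inputs take at most $m$ distinct values.

The aggregated model of Wang et al. (2022, Algorithm 2) is such a procedure when its embeddings are random, of dimension at most $k$, and its tuning parameters are given. Embeddings computed from the raw inputs, such as PCA, are not covered. Some such exclusion is necessary, since the projection onto the line through $x_i$ reveals $x_i$.

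We consider two losses: the prediction error $\|\hat f-f\|$ in $L^2(N(0,I_d))$, and the simple regret $f(\hat x)-\min f$. The *risk* of a procedure is its largest expected loss under Assumptions 1 and 2. We write $R_n$ for the infimum of the risk over $k$-embedded procedures. Statements about risks hold for each of the two losses.

### 2.2 Hermite Polynomials and Random Projections

Let $Z\sim N(0,1)$ have density $\phi$, and let $h_j(z)=\mathbb E(z+\mathrm iZ)^j/\sqrt{j!}$ be the orthonormal Hermite polynomials. We use the standard facts
$$h_j'=\sqrt j\,h_{j-1},\qquad (h_{j-1}\phi)'=-\sqrt j\,h_j\phi,\qquad |h_j(t)|\le2e^{t^2/4}\quad(t\in\mathbb R).$$
For standard normal variables with correlation $r$, we have $\mathbb E h_i(Z)h_j(Z')=r^j1_{i=j}$. For $0\le\rho<1$, the Mehler kernel
$$\mathcal K_\rho(t,\zeta)=\sum_{j\ge0}\rho^jh_j(t)h_j(\zeta)$$
is the density of $N(\rho t,1-\rho^2)$ at $\zeta$ relative to $N(0,1)$.

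Write $g=\sum c_jh_j$. For an integer $q\ge2$, put
$$\chi_j=\min\{1,(2-j/\lfloor q/2\rfloor)_+\},\qquad Vg=\sum_{j\le q}\chi_jc_jh_j.$$
This is a de la Vallée Poussin mean. Freud's theorems on these means and on weighted approximation (see Mhaskar, 1996, Chapters 3–4) give, for $g$ as in Assumption 1,
$$\sup_t e^{-t^2/4}|g(t)-Vg(t)|\le Cq^{-s/2}. \tag{2}$$

Let $P$ be the orthogonal projection onto the row space of a Gaussian $k\times d$ matrix. For a unit vector $u$ and $k<d$, $|Pu|^2$ has the $\mathrm{Beta}(k/2,(d-k)/2)$ distribution. Hence, for all $k\le d$,
$$\mathbb E|Pu|^{2q}=\frac1{\Lambda(q)},\qquad \Lambda(q)=\prod_{l=0}^{q-1}\frac{d+2l}{k+2l}. \tag{3}$$

## 3 Debiased Aggregated Model

Projection shrinks each Hermite component of $f$ by a different factor. The following model corrects for this degree by degree and then searches for the direction with the strongest signal. The data are divided in advance into $m$ nonempty groups, each with an independent Gaussian embedding $\Pi_i$ of dimension $k$. The associated projection $P_ix$ can be computed from $\Pi_i$ and $\Pi_ix$.

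> **Algorithm 1: Debiased aggregated model.** The input is the embedded groups and an integer $q\ge2$.
>
> 1. Fix a $q^{-s-2}$-net $\mathcal N$ of the unit sphere with at most $(3q^{s+2})^d$ points.
> 2. For $u\in\mathcal N$ and $0\le j\le q$, let $H_{ij}(u)$ be the average over group $i$ of $\Lambda(j)\,|P_iu|^j\,y\,h_j(u^TP_ix/|P_iu|)$.
> 3. Split the groups into $b=\lceil8\log((q+1)q^s|\mathcal N|)\rceil$ batches of nearly equal size. Let $\hat c_j(u)$ be the median of the batch means of $H_{ij}(u)$.
> 4. Choose $\hat u\in\mathcal N$ to maximize $\sum_{j=1}^q\hat c_j(u)^2$, and set $\hat g=\sum_{j\le q}\chi_j\hat c_j(\hat u)h_j$.
> 5. Return $\hat f(x)=\hat g(\hat u^Tx)$, truncated to $[-1,1]$, and $\hat x=\hat t\hat u$, where $\hat t$ minimizes $\hat g$ on $[-1,1]$.

Step 3 is the usual median-of-means device (see Lugosi and Mendelson, 2019).

**Theorem 1.** *Let $1\le k\le d$ and $q\ge2$. If $m\ge Cd\,q^{2s+4}\Lambda(q)$, then the risk of Algorithm 1 is at most $Cq^{-s/2}$.*

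The proof rests on the following lemma. For unit vectors with $u^Tv=r$, define $\kappa_j(r)=\Lambda(j)\,\mathbb E(u^TPv)^j$.

**Lemma 1.** *For $j\ge1$ and $0\le r\le1$, we have $r^j\le\kappa_j(r)\le(1+r^2)/2$ and $\kappa_j(-r)=(-1)^j\kappa_j(r)$.*

**Remark 1.** When $k=d$, we have $\Lambda\equiv1$. Thus $Cd\,\epsilon^{-4-8/s}$ unembedded observations suffice for risk $\epsilon\le1$. We have not optimized this power. Algorithm 1 takes exponential time and serves to establish the statistical limit.

## 4 Lower Bound Analysis

### 4.1 Arbitrary Aggregation Rules

**Theorem 2.** *Let $k<d$.*

*(i) If $q\ge2$ and $n\le\Lambda(q)/(32\sqrt q)$, then $R_n\ge cq^{-s/2}$.*

*(ii) For $n\ge2$, every $k$-embedded procedure that uses at most $m$ embeddings has risk at least $c'(\log n)^{-s/2}$, where $c'>0$ depends only on $s,d,k,m$.*

The proof has two steps. We first construct a link whose value says nothing about the low-order moments of its argument. We then show that no adaptive choice of measurements can detect such a link.

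**Lemma 2.** *For every integer $q\ge1$ there are $g\in C^\infty(\mathbb R)$, $\delta\in(0,1/2]$ and $\alpha\ge cq^{-s/2}$ such that*

*(a) $g(v^Tx)\in\mathcal F_s$ for every unit vector $v$, and $\max g=-\min g=\alpha$;*

*(b) $|g(t)-\alpha\sin(2\pi t/\delta)|\le0.063\,\alpha$ for all $t$;*

*(c) $\mathbb E[h_j(Z)\mid g(Z)]=0$ for $1\le j\le2q$.*

Theorems 1 and 2 are non-asymptotic. To convert them into a rate, we consider the following range of sample sizes.

**Assumption 3.** The dimension $d$ exceeds a constant depending only on $s$, and $d^2\le n\le\exp(d^{1/3})$.

Throughout, let
$$\varepsilon_n=\left(\frac{\log(d/k)}{\log n}\right)^{s/2}.$$

**Corollary 1.** *(i) Under Assumption 3, if $k\le d/2$, then $c\,\varepsilon_n\le R_n\le C\varepsilon_n$.*

*(ii) For fixed $d$ and $k\le d-2$, with constants that also depend on $d$,*
$$c\,n^{-s/(d-k-1)}\le R_n\le C\,n^{-s/(d-k+4s+8)}.$$

**Remark 2.** If $k\le\sqrt d$ and $n=d^A$ for a fixed $A\ge2$, part (i) gives a risk of order $A^{-s/2}$, which does not vanish as $d\to\infty$. Adapting the embeddings improves on Gaussian ones by at most a constant factor in this range. Part (ii) shows that a polynomial rate eventually appears when the number of embeddings may grow. Its exponent, however, deteriorates with the number $d-k$ of discarded dimensions.

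### 4.2 The MamBO Predictor under Any Design

Within the MamBO loop the design is adaptive, so Assumption 2 fails. The same lower bound nevertheless holds for predictors of the form (1).

**Theorem 3.** *Suppose that Assumption 3 holds, $k\le d/4$ and $m\le n$. Let $\Pi_1,\dots,\Pi_m$ be random matrices of rank at most $k$ whose joint law does not depend on $f$. Then some $f\in\mathcal F_s$ satisfies*
$$\mathbb E\inf_{\mu_1,\dots,\mu_m}\Big\|f-\sum_{i=1}^m\mu_i(\Pi_i\,\cdot)\Big\|\ge c\,\varepsilon_n,$$
*where the infimum is over square-integrable submodels.*

The infimum absorbs the weights, the kernel, the design and the responses. The bound therefore applies to any iteration of MamBO with random embeddings at which $n$ points have been sampled.

### 4.3 Sequential Search in the Embedded Space

We next let the optimizer choose the embedded coordinates. At step $i$ it uses the past to select a $k\times d$ matrix $U_i$ with orthonormal rows and a point $z_i$ with $|z_i|\le B\sqrt k$, where $B\ge1$. This radius is the scale of an embedded Gaussian design. The objective is evaluated at
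$$x_i=U_i^Tz_i+(I-U_i^TU_i)\tilde x_i,$$
where $\tilde x_i\sim N(0,I_d)$ is fresh, and only $(U_i,z_i,y_i)$ is retained. Random filling of the discarded coordinates is one of the strategies of Li et al. (2017).

**Theorem 4.** *Suppose that Assumption 3 holds and $k\le d/(16B^2)^8$. For every such optimizer, the worst-case expectations over $\mathcal F_s$ of the average regret $n^{-1}\sum_if(x_i)-\min f$ and of the simple regret of its final proposal are both at least $c\,\varepsilon_n$.*

### 4.4 Uniform Designs on the Cube

The test functions of Wang et al. (2022) are defined on boxes and have a few active coordinates. Gaussian embeddings impose a logarithmic bound there too, even if the active coordinate is known.

**Theorem 5.** *Suppose that Assumption 3 holds and $k\le\sqrt d$. Let the inputs be independent and uniform on $[-1,1]^d$, and let the responses be noise-free. Let the groups and their $k\times d$ Gaussian embeddings be drawn independently of the data. There is a smooth $g$, with $\sup|g^{(l)}|\le1$ for $l\le s$, for which the following holds. Every rule that proposes a point from the embeddings, the embedded inputs and the responses has expected simple regret at least*
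$$c\left(\frac{\log d}{\log n}\right)^{2s}$$
*on one of the two objectives $g(x^{(1)})$ and $-g(x^{(1)})$, where $x^{(1)}$ is the first coordinate.*

**Remark 3.** Our bounds concern the surrogate and the points it proposes. MamBO finally reports its best sampled point, whose unembedded coordinates are stored, and with one active direction random sampling alone can find a good point. The bounds therefore do not contradict the convergence theorem of Wang et al. (2022).

## 5 Conclusions

In this study, we determined the minimax accuracy of aggregating subsampled embeddings for Gaussian designs and one active direction. In the high-dimensional range considered, the rate is $(\log(d/k)/\log n)^{s/2}$. New weights, new submodels and embeddings adapted to the responses cannot improve its order. A faster surrogate must see some design points in more than $k$ directions or control the design more closely.

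Several questions remain. First, we do not know the optimal power of the logarithm on the cube. Second, the lower bounds extend trivially to classes with several active directions, but our upper bound treats only one. Third, our constants are not optimized, so the results describe scaling and do not give numerical guarantees at benchmark sizes.

## Appendix A. Proof of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

The parity statement is immediate. Write $v=ru+\sqrt{1-r^2}\,u'$ with a unit vector $u'\perp u$, and expand
$$(u^TPv)^j=\big(r|Pu|^2+\sqrt{1-r^2}\,u^TPu'\big)^j.$$
The law of $P$ is invariant under the reflection that sends $u'$ to $-u'$, so terms with an odd power of $u^TPu'$ have mean zero. The other terms are nonnegative, and the first has mean $r^j/\Lambda(j)$ by (3). Hence $\kappa_j(r)\ge r^j$. The same expansion gives $\kappa_1(r)=r\le(1+r^2)/2$.

For $j\ge2$, write $u,v=\sqrt{(1+r)/2}\,e\pm\sqrt{(1-r)/2}\,e'$ with $e,e'$ orthonormal. Then
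$$u^TPv=\tfrac{1+r}2|Pe|^2-\tfrac{1-r}2|Pe'|^2.$$
Since $|a-b|^j\le a^j+b^j$ for $a,b\ge0$, equation (3) gives
$$\kappa_j(r)\le\big(\tfrac{1+r}2\big)^j+\big(\tfrac{1-r}2\big)^j\le\tfrac{1+r^2}2.\qquad\square$$

### A.2 Estimation of the coefficients

Given $P_i$, the variable $u^TP_ix/|P_iu|$ is standard normal and has correlation $u^TP_iv/|P_iu|$ with $v^Tx$. Also $\mathbb E[y^2\mid x]\le2$. By (3) and Jensen's inequality,
$$\mathbb EH_{ij}(u)=c_j\kappa_j(u^Tv),\qquad \mathbb EH_{ij}(u)^2\le2\Lambda(j)\le2\Lambda(q),$$
where $\kappa_0=1$. These statistics are independent across groups.

Put $\Delta=q^{-s-1}$. Since $b\le Cd\log q$, the hypothesis on $m$ gives each batch at least $8(q+1)\Lambda(q)/\Delta^2$ groups. By Chebyshev's inequality, a batch mean errs by more than $\Delta/\sqrt{q+1}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}$. A union bound shows that, with probability at least $1-q^{-s}$,
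$$\sum_{j=0}^q\big(\hat c_j(u)-c_j\kappa_j(u^Tv)\big)^2\le\Delta^2\quad\text{for all }u\in\mathcal N. \tag{4}$$
Both losses are at most $2$, so we may work on this event.

### A.3 The selected direction

Let $\sigma=(\sum_{j=1}^qc_j^2)^{1/2}\le1$ and $\sigma(u)=(\sum_{j=1}^qc_j^2\kappa_j(u^Tv)^2)^{1/2}$. The net point $u_0$ nearest to $v$ has $u_0^Tv\ge1-\Delta/q$, so Lemma 1 gives $\sigma(u_0)\ge\sigma-\Delta$. By (4) and the choice of $\hat u$, we get $\sigma(\hat u)\ge\sigma-3\Delta$.

Replacing $(v,g)$ by $(-v,g(-\,\cdot))$ if necessary, assume $r=\hat u^Tv\ge0$. Lemma 1 gives $\sigma(\hat u)\le\sigma(1+r^2)/2$, and therefore
$$\sigma(1-r)\le6\Delta. \tag{5}$$
Since $0\le1-\kappa_j(r)\le q(1-r)$ for $j\le q$, (4) and (5) yield
$$\Big(\sum_{j=0}^q(\hat c_j(\hat u)-c_j)^2\Big)^{1/2}\le7q\Delta=7q^{-s}. \tag{6}$$

### A.4 The two losses

Parseval's identity gives $\sum_j j(j-1)\cdots(j-s+1)c_j^2=\|g^{(s)}\|^2\le1$ and $\sum_j c_j^2\le1$. Hence $\|g-Vg\|\le Cq^{-s/2}$. By (5),
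$$\|Vg(\hat u^T\cdot)-Vg(v^T\cdot)\|^2=2\sum_{j\le q}\chi_j^2c_j^2(1-r^j)\le2q\sigma^2(1-r)\le12q^{-s}.$$
Together with (6), this proves $\|\hat f-f\|\le Cq^{-s/2}$, because truncation can only reduce the error.

On $[-1,1]$ the $h_j$ are uniformly bounded. There, (6) gives $|\hat g-Vg|\le Cq^{1/2-s}\le Cq^{-s/2}$, and $h_j'=\sqrt j\,h_{j-1}$ gives $|(Vg)'|\le Cq\sigma$. By (5), $|Vg(r\hat t)-Vg(\hat t)|\le Cq^{-s}$. Let $t^*\in[-1,1]$ minimize $g$. Using (2) twice,
$$f(\hat x)=g(r\hat t)\le\hat g(\hat t)+Cq^{-s/2}\le\hat g(t^*)+Cq^{-s/2}\le g(t^*)+C'q^{-s/2}.\qquad\square$$

## Appendix B. Proof of Lemma 2

The level sets of a sine wave are unions of shifted lattices. Each lattice integrates Hermite functions almost exactly, and we perturb all of them at once to make the integration exact. Constants in B.1 and B.2 are absolute.

### B.1 Preliminary bounds

For $x\ge0$ we have $x^j/\sqrt{j!}\le4^je^{x^2/32}$. The formula for $h_j$ then gives $|h_j(z)|\le2\cdot4^je^{|z|^2/16}$ for complex $z$. Define the vector function
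$$G=-\big(h_{j-1}\phi/\sqrt j\big)_{j=1}^{2q},\qquad\text{so that}\qquad G'=(h_j\phi)_{j=1}^{2q}.$$
With $K=e^{C_0q}$ and $C_0$ large enough,
$$|G(z)|,\ |G'(z)|,\ |G''(z)|\le Ke^{-x^2/4+y^2},\qquad z=x+\mathrm iy. \tag{7}$$

Let $M=\int_{\mathbb R}G'G'^T$. For a real unit vector $b$ and $p=\sum_{j=1}^{2q} b_jh_j$, Hölder's inequality gives
$$1=\int p^2\phi\le\Big(\int p^2\phi^2\Big)^{1/3}\Big(\int p^2\phi^{1/2}\Big)^{2/3}.$$
The first integral on the right is $b^TMb$. The second is at most $e^{Cq}$ by the bound on $h_j$. After enlarging $C_0$, we therefore have $\|M^{-1}\|\le K$.

Let $F$ be either $G$ or $G'G'^T$. By (7), shifting the contour to $y=-\xi/4$ shows that $\int F(t)e^{-\mathrm i\xi t}dt$ has norm at most $CK^2e^{-\xi^2/8}$. Let $\delta\le1/2$ and $|\operatorname{Im}a|<1$, and put $t_l=\delta(a+l)$ for $l\in\mathbb Z$. Poisson summation gives
$$\Big\|\delta\sum_lF(t_l)-\int F\Big\|\le CK^2\sum_{p\ne0}e^{-\pi^2p^2/(2\delta^2)+2\pi|p|}\le C'K^2e^{-3/\delta^2}=:\eta. \tag{8}$$
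Take $\delta=(Aq)^{-1/2}$. A sufficiently large absolute constant $A$ makes $K^5\eta$ smaller than any prescribed constant and ensures $3K^2\eta\le\delta/100$, for all $q\ge1$.

### B.2 Perturbing the lattices

For $b\in\mathbb C^{2q}$ with $|b|\le2K\eta$, set
$$\Psi(a,b)=\delta\sum_lG\big(t_l+G'(t_l)^Tb\big)-\int G.$$
By (7), each displacement satisfies $|G'(t_l)^Tb|\le3K^2\eta\le\delta/100$, and $\delta\sum_l|G'(t_l)|\le CK$. The series converges locally uniformly. Moreover,
$$\partial_b\Psi=\delta\sum_lG'\big(t_l+G'(t_l)^Tb\big)\,G'(t_l)^T.$$
Using (8) and the bound on $G''$, we obtain
$$|\Psi(a,0)|\le\eta,\qquad\|\partial_b\Psi-M\|\le CK^4\eta.$$
Thus $b\mapsto b-M^{-1}\Psi(a,b)$ has Lipschitz constant at most $CK^5\eta\le1/2$ and sends $0$ to a point of norm at most $K\eta$. It is a contraction of the ball $|b|\le2K\eta$.

Its iterates from $0$ are holomorphic and $1$-periodic in $a$, and real for real $a$. They converge uniformly, so the fixed point $b(a)$ has the same properties, and $\Psi(a,b(a))=0$.

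Define $S(a)=\delta a+G'(\delta a)^Tb(a)$. On the strip $|\operatorname{Im}a|<1$ we have $|S(a)/\delta-a|\le1/100$. By Cauchy's estimates, the $l$-th derivative of $S(a)/\delta-a$ is at most $l!/100$ in absolute value on $\mathbb R$. Hence $S$ is an increasing diffeomorphism of $\mathbb R$, and $\theta=S^{-1}$ satisfies
$$|\theta(t)-t/\delta|\le1/100,\qquad|\theta^{(l)}|\le C_l\,\delta^{-l}\quad(l\ge1). \tag{9}$$

By periodicity of $b$, the equation $\Psi(a,b(a))=0$ says that $\sum_lG(S(a+l))$ is constant in $a$. Differentiating gives
$$\sum_l(h_j\phi)\big(S(a+l)\big)\,S'(a+l)=0,\qquad1\le j\le2q.$$
Let $\psi$ be bounded, measurable and $1$-periodic. Multiply by $\psi(a)$, integrate over $[0,1]$, and substitute $t=S(a+l)$. The result is
$$\mathbb E\big[h_j(Z)\,\psi(\theta(Z))\big]=0,\qquad1\le j\le2q. \tag{10}$$

### B.3 The link

Put $g=\alpha\sin(2\pi\theta)$ with $\alpha=c\,\delta^s$. For small $c$, (9) gives $|g^{(l)}|\le1$ for $l\le s$. The interval $\theta([-1,1])$ contains a full period, which proves (a). Part (b) follows from (9), since $2\pi/100<0.063$. Every function of $g$ is a $1$-periodic function of $\theta$, so (10) proves (c). $\square$

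Since $\|\sin(2\pi Z/\delta)\|\ge0.7$, part (b) has the following consequences:
$$|g(t)+g(-t)|\le0.126\,\alpha,\qquad\|g(Z)-g(-Z)\|\ge\alpha,\qquad\operatorname{Var}g(Z)\ge0.4\,\alpha^2. \tag{11}$$

## Appendix C. Proof of Theorem 2

Take $g$ from Lemma 2, put $f_v(x)=g(v^Tx)$, and let the responses be noise-free. The *transcript* consists of the internal randomness, the responses and the measurements. Let $\mathbb P_v$ be its law under $f_v$. Let $\mathbb Q$ be its law when the responses are independent copies of $g(Z)$, independent of the inputs. Below, $v$ is uniform on the unit sphere.

### C.1 The likelihood ratio

By orthogonalizing the requests and adding unused ones at the end, we may assume that $x_i$ is measured along exactly $k$ orthonormal vectors. These form the rows of a matrix $U_i$. If the procedure uses at most $m$ embeddings, we add the same directions to inputs with the same span. Put
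$$z_i=U_ix_i,\qquad\rho_i=|U_iv|,\qquad\zeta_i=z_i^TU_iv/\rho_i.$$

Consider first a fixed matrix $U$ with orthonormal rows and $\rho=|Uv|<1$. Given $v^Tx=t$, the vector $Ux$ is $N(tUv,\,I-Uvv^TU^T)$. Its density relative to the standard Gaussian is $\mathcal K_\rho(t,\zeta)$. Given only the response $y$, this density is
$$L(y,\rho,\zeta)=\mathbb E[\mathcal K_\rho(Z,\zeta)\mid g(Z)=y].$$

Given the responses, the inputs are independent, and each request is a function of the past. The conditional density of a new measurement of $x_i$, relative to $N(0,1)$, is therefore the ratio of the values of $L$ for $x_i$ after and before that measurement. These ratios telescope. On transcripts with all $\rho_i<1$, we obtain
$$d\mathbb P_v=\prod_iL_i\,d\mathbb Q,\qquad L_i=L(y_i,\rho_i,\zeta_i).$$
Set $L_i=0$ when $\rho_i=1$. Then
$$\mathrm{TV}(\mathbb P_v,\mathbb Q)\le\mathbb E_{\mathbb Q}\Big(1-\prod_iL_i\Big)_+\le\sum_i\mathbb E_{\mathbb Q}(1-L_i)_+. \tag{12}$$

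By Lemma 2(c), the terms $1\le j\le2q$ of the Mehler series contribute nothing to $L$. Conditional expectation is a contraction in $L^2$, so for fixed $\rho<1$ and $\zeta$,
$$\mathbb E\big(L(g(Z),\rho,\zeta)-1\big)^2\le\sum_{j>2q}\rho^{2j}h_j(\zeta)^2. \tag{13}$$

### C.2 Averaging over the direction

Under $\mathbb Q$, each measurement is a fresh standard normal variable. Hence $z_i\sim N(0,I_k)$ is independent of $y_i$. The direction $v$ is independent of the transcript, so given the transcript, $U_iv$ has the law of the first $k$ coordinates of $v$.

It follows that $y_i,\rho_i,\zeta_i$ are independent, $\zeta_i$ is standard normal, and $\rho_i$ has the law of $|Pu|$ in (3). This holds however the procedure adapts. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E[(1-L_i)_+\mid\rho_i=\rho]\le\min\Big\{1,\frac{\rho^{2q}}{\sqrt{1-\rho^2}}\Big\}\le4\sqrt q\,\rho^{2q}. \tag{14}$$
The last step is clear if $\rho^2\le1-1/q$. Otherwise it follows from $\rho^{2q}\ge(1-1/q)^q\ge1/4$.

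Under the hypothesis of (i), equations (3), (12) and (14) give
$$\mathbb E_v\,\mathrm{TV}(\mathbb P_v,\mathbb Q)\le1/8. \tag{15}$$

For (ii), choose $r<1$ such that $m\Pr(|Pu|>r)\le1/16$. Given the transcript, a union bound over its at most $m$ subspaces shows that $\max_i\rho_i\le r$ with probability at least $15/16$. Applying the second inequality of (12) only on this event gives
$$\mathbb E_v\,\mathrm{TV}(\mathbb P_v,\mathbb Q)\le\frac1{16}+\frac{n\,r^{2q}}{\sqrt{1-r^2}}.$$
Thus (15) holds with $q=\lceil C'\log n\rceil$, where $C'$ depends only on $d,k,m$.

### C.3 From total variation to risk

Under $\mathbb Q$, the output is independent of $v$, and $v$ has the same law as $-v$.

The regret $g(v^T\hat x)+\alpha$ lies in $[0,2\alpha]$. By (11), its mean under $\mathbb Q$ is at least $0.93\alpha$. By (15), its mean under $\mathbb P_v$, averaged over $v$, is at least $0.93\alpha-\alpha/4$.

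For prediction, (11) and the triangle inequality give
$$\min\{\|\hat f-f_v\|,\alpha\}+\min\{\|\hat f-f_{-v}\|,\alpha\}\ge\alpha.$$
The truncated loss therefore has mean at least $\alpha/2$ under $\mathbb Q$. Under $\mathbb P_v$, averaged over $v$, its mean is at least $\alpha/2-\alpha/8$.

Both risks are at least $\alpha/4\ge cq^{-s/2}$. $\square$

## Appendix D. Proof of Corollary 1

Suppose $q\le\sqrt d/2$, and put $k'=\max\{k,\sqrt d\}$. For $l<q$ we have $2l\le k'$, so
$$\frac dk\ge\frac{d+2l}{k+2l}\ge\frac{d+k'}{2k'}\ge\sqrt{\frac d{k'}}\ge\Big(\frac dk\Big)^{1/4}.$$
Consequently,
$$(d/k)^{q/4}\le\Lambda(q)\le(d/k)^q. \tag{16}$$

Under Assumption 3 and $k\le d/2$, define
$$q_n=\lceil16\log n/\log(d/k)\rceil.$$
Then $q_n\le25d^{1/3}\le\sqrt d/2$ and $q_n^{-s/2}\ge c\,\varepsilon_n$. By (16), $\Lambda(q_n)\ge n^4$, so Theorem 2(i) gives the lower bound.

For the upper bound, take $q=\lfloor\log n/(4\log(d/k))\rfloor$. If $q<2$, then $\varepsilon_n\ge c$ and the bound is trivial. Otherwise,
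$$Cd\,q^{2s+4}\Lambda(q)\le C(\log n)^{2s+4}n^{3/4}\le n,$$
and Theorem 1 applies with $m=n$.

For fixed $d$, Stirling's formula shows that $\Lambda(q)$ is of order $q^{(d-k)/2}$. Solving the conditions of Theorems 1 and 2(i) for $q$ proves (ii). $\square$

## Appendix E. Proof of Theorem 3

Use Lemma 2 with $q=q_n$, and fix the embeddings. Identify the Hermite polynomials of degree $j$ on $\mathbb R^d$ isometrically with symmetric $j$-tensors, so that $h_j(v^Tx)$ corresponds to $v^{\otimes j}$.

The degree-$j$ component of $\mu_i(\Pi_ix)$ is a symmetric tensor over the row space of $\Pi_i$. The degree-$j$ component of the sum therefore lies in a subspace $W_j$, determined by the embeddings, with
$$\dim W_j\le m\binom{k+j-1}{j}.$$

Let $E_j$ be the orthogonal projection onto $W_j$. For independent uniform unit vectors $u,v$, put $\Sigma_j=\mathbb E\,v^{\otimes j}(v^{\otimes j})^T$. Its squared Frobenius norm is $\mathbb E(u^Tv)^{2j}=\prod_{l<j}(1+2l)/(d+2l)$. By the Cauchy–Schwarz inequality,
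$$\big(\mathbb E_v|E_jv^{\otimes j}|^2\big)^2=(\operatorname{tr}E_j\Sigma_j)^2\le m\prod_{l<j}\frac{(k+l)(1+2l)}{(1+l)(d+2l)}\le m\prod_{l<j}\frac{2k+2l}{d+2l}.$$
For $j\ge q$, apply (16) with $2k$ in place of $k$. Since $k\le d/4$, the right side is at most
$$m(2k/d)^{q/4}\le m(k/d)^{q/8}\le m/n^2\le1/4.$$

By Lemma 2(c), $c_j=0$ for $1\le j\le2q$. The squared infimum in the theorem, averaged over $v$, is thus at least
$$\sum_{j>2q}c_j^2\big(1-\mathbb E_v|E_jv^{\otimes j}|^2\big)\ge\tfrac12\operatorname{Var}g(Z)\ge\alpha^2/5,$$
by (11). The infimum never exceeds $\alpha$, so its mean is at least $\alpha/5$. Averaging over the embeddings and selecting $v$ completes the proof. $\square$

## Appendix F. Proof of Theorem 4

Use Lemma 2 with $q=q_n$ and the notation of Appendix C. Under $\mathbb Q$, each response is now a fresh copy of $g(Z)$.

Under $\mathbb P_v$, given the past, $v^Tx_i$ is $N(\rho_i\zeta_i,1-\rho_i^2)$. By symmetry of the Mehler kernel, $y_i$ has density $L(y_i,\rho_i,\zeta_i)$ relative to the law of $g(Z)$. Hence (12) remains valid.

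Under $\mathbb Q$ with $v$ uniform, $y_i$ is independent of $(\rho_i,\zeta_i)$. Given $z_i$ and $\rho_i$, the variable $\zeta_i$ is $|z_i|$ times a coordinate of a uniform unit vector in $\mathbb R^k$. Its even moments are therefore at most those of $BZ$. Taking $Z$ independent of everything else, the formula for $h_j$ and Minkowski's inequality give
$$\mathbb E[h_j(\zeta_i)^2\mid\rho_i]\le\frac{\mathbb E[(|\zeta_i|+|Z|)^{2j}\mid\rho_i]}{j!}\le\frac{(2B)^{2j}(2j-1)!!}{j!}\le(8B^2)^j.$$

Put $\lambda=8B^2\rho_i^2$. If $\lambda\le1/2$, then (13) gives $\mathbb E[(1-L_i)_+\mid\rho_i]\le\lambda^q$. Otherwise this expectation is at most $1\le(2\lambda)^q$. By (3) and (16),
$$\mathbb E_v\,\mathrm{TV}(\mathbb P_v,\mathbb Q)\le\frac{n(16B^2)^q}{\Lambda(q)}\le n(k/d)^{q/8}\le\frac1n\le\frac18.$$

Section C.3 now bounds the simple regret. The average regret equals $n^{-1}\sum_iy_i+\alpha$, which is a function of the transcript with values in $[0,2\alpha]$. By (11), its mean under $\mathbb Q$ is at least $0.93\alpha$. The same comparison therefore applies to it. $\square$

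## Appendix G. Proof of Theorem 5

### G.1 Two objectives with matching moments

Let $N=\lceil12\log n/\log d\rceil$. Under the hypotheses, $N(k+2)\le d/8$. We match moments with Chebyshev nodes, a standard device (see Kong and Valiant, 2017).

Let $T_N$ be the Chebyshev polynomial. Let $2a_1,\dots,2a_N$ be the roots of $T_N-1/2$, and let $2b_1,\dots,2b_N$ be the roots of $T_N+1/2$. These polynomials differ only in their constant terms, so Newton's identities give
$$\sum_lp(a_l)=\sum_lp(b_l)\quad\text{for every polynomial $p$ of degree less than }N. \tag{17}$$
The roots are distinct numbers of the form $\cos(j\pi/(3N))$. Hence the nodes $a_l,b_l$ lie in $[-1/2,1/2]$ and are at least $1/(9N^2)$ apart.

Put $\delta=1/(18N^2)$. Fix a smooth function $\psi$ supported in $[-1,1]$ with $0\le\psi\le1=\psi(0)$, and define
$$g(t)=\alpha\sum_l\Big[\psi\Big(\frac{t-a_l}\delta\Big)-\psi\Big(\frac{t-b_l}\delta\Big)\Big],\qquad\alpha=cN^{-2s}.$$
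The bumps do not overlap. For small $c$, the derivative bounds hold.

### G.2 Smoothing by the inactive coordinates

Consider one observation. Write $\Pi x=x^{(1)}\omega+W$, where $\omega$ is the first column of $\Pi$, whose entries we normalize to be standard normal.

The uniform density on $[-1,1]$ is the equal mixture of the densities $\cos^2(\pi t/2)$ and $\sin^2(\pi t/2)$. Condition on the component used by each inactive coordinate. By Hoeffding's inequality, at least $d/4$ coordinates use the first component, except with probability $e^{-d/10}$. On this event, select from them $N$ disjoint blocks of size $D=\lfloor d/(4N)\rfloor$. Note that $D-k-1\ge d/(8N)$.

For a block $I$, translating $\Pi_Ix_I$ by $t\omega$ amounts to translating $x_I$ by $t\beta_I$, where
$$\beta_I=\Pi_I^T(\Pi_I\Pi_I^T)^{-1}\omega.$$
The density $\cos^2(\pi t/2)$ has Fisher information $\pi^2$. The derivative of the law of $\Pi_Ix_I$ along $\omega$ is therefore a signed measure of total mass at most $\pi|\beta_I|$.

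The law of $W$ is a convolution that includes the $N$ block laws. Placing one derivative on each block shows that, for any $\varphi$ with $|\varphi|\le1$, the function
$$\Phi_y(t)=\mathbb E\,\varphi(y,t\omega+W)$$
has $N$-th derivative bounded by $J=\prod_I\pi|\beta_I|$.

Put $F_u=\Phi_{\alpha\psi(u)}-\Phi_{-\alpha\psi(u)}$. The expectations of $\varphi(y,\Pi x)$ under $g$ and under $-g$ differ by
$$\frac\delta2\int_{-1}^1\sum_l\big[F_u(a_l+\delta u)-F_u(b_l+\delta u)\big]\,du.$$
By (17), the Taylor polynomial of $F_u$ at $0$ of degree $N-1$ contributes nothing. The remainder contributes at most $4N\delta J/N!\le J/N!$. This bounds the conditional total variation distance for one observation.

### G.3 Averaging over the embeddings

Given $\omega$, the $\beta_I$ are independent. The mean of the inverse Wishart distribution gives
$$\mathbb E[|\beta_I|^2\mid\omega]=\frac{|\omega|^2}{D-k-1}\le\frac{8N|\omega|^2}d.$$
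Using $\mathbb E|\omega|^N\le(k+2N)^{N/2}$ and $N!\ge(N/e)^N$, we obtain, for large $d$,
$$\frac{\mathbb EJ}{N!}\le\Big(\frac{8\pi^2e^2(k+2N)}{Nd}\Big)^{N/2}\le\Big(\frac{Ck}d\Big)^{N/2}\le d^{-N/6}\le n^{-2}.$$

Given the groups and the embeddings, the observations are independent. The total variation distance between the two full experiments is thus at most $n(n^{-2}+e^{-d/10})\le1/2$.

At every proposed point, the regrets for $g$ and $-g$ are nonnegative and sum to $2\alpha$. Their expectations under the respective objectives therefore sum to at least $\alpha$. One of them is at least $\alpha/2\ge c(\log d/\log n)^{2s}$. $\square$
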